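# Bill-Minimizing Online EV Charging under Time-of-Use Prices and a Demand Charge

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator that charges electric vehicles (EVs) pays a time-varying price for energy and a demand charge on its peak. When prices are published in advance, either part of the bill can be controlled online: the energy charge exactly, and the peak within a factor $e$. We show that no constant competitive ratio holds for their sum across all tariffs, and we find the correct growth. Throughout, jobs have hard deadlines, charging is divisible with no per-vehicle rate limit, prices are nonnegative, and ratios are worst-case over tariffs. Without reservations, the optimal ratio for a billing period of $T$ slots is $(1+o(1))\ln T/\ln\ln T$. For $K\ge2$ price levels and unrestricted billing periods, it lies between $K$ and $K+O(\log K)$. If a fraction $p$ of the demand is reserved $L$ slots ahead and stays last at most $D\ge L$ slots, the optimal ratio over unrestricted billing periods lies between $D/(1+pL)$ and $(D+2L+1)/(1+pL)$. With unrestricted stays and all reservations made before the billing period, it is exactly $1/p$. Finally, for prices that have known bounds but are revealed in real time, we extend the order-optimal ratio known for a single job to arbitrary online job sequences.**

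## I. INTRODUCTION

A commercial electricity bill usually has two parts. The energy charge uses a price that changes during the day, and it rewards moving load into cheap hours. The demand charge is proportional to the largest consumption in the billing period, and it rewards spreading load out. An aggregator of EV-charging jobs can respond to both, but it must do so without knowing which vehicles will come next.

Zhao, Lin and Chen [1] studied this aggregator under a constant energy price. The energy charge is then fixed, so minimizing the bill amounts to minimizing the peak. With no information about the future, the optimal competitive ratio for the peak is $e$ [2], [3]. They showed how advance reservations lower this ratio, and their Estimated Peak Scaling (EPS) algorithm is optimal for every choice of reservation parameters. A more general model of uncertainty is treated in [4].

In this paper, we ask how well the aggregator can control its whole bill when the price varies, and what reservations are then worth. Existing results cover only parts of this question. Competitive algorithms for demand charges are known when inelastic demand is met by a local generator [5] or by storage [6]. Deferrable load under a demand charge has been handled by model predictive control [7]. The closest work is that of Bibbens et al. [8], who obtain an order-optimal ratio for one job, known at the start, when prices are revealed online. They note that algorithms for flexible demand arriving under time-varying prices typically have no formal guarantee.

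General tools do not settle the question either. If the $T$ slots and the energy charge are viewed as $T+1$ resources, the exponential-potential method of [9] gives a ratio of $O(\log T)$. That method fixes each job's schedule on arrival, and it does not recover the constant $e$ for a flat price. Resource augmentation tied to the number of cost levels appears in [10], but for flow time plus processing cost, without deadlines or a peak charge.

Since each part of the bill has a constant ratio, one might expect the same for the sum. We show that this is false. Let $K$ be the number of distinct prices, $D$ the longest stay, and $P$ the demand charge. Following [8], let $\kappa=c_{\max}/(c_{\min}+P/T)$ measure the price spread. All ratios below are worst-case over tariffs, in the charging model of [1].

1. **Published prices, no reservations.** The optimal ratio is
$$(1+o(1))\min\Big\{K,\ \frac{\ln\kappa}{\ln\ln\kappa},\ \frac{\ln T}{\ln\ln T},\ D\Big\}$$
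as all four parameters grow. If only $K\ge2$ is bounded, it lies between $K$ and $K+O(\log K)$ (Theorem 8).

2. **Published prices, with reservations.** If only $D$ is bounded and $L\le D$, the optimal ratio lies between $D/(1+pL)$ and $(D+2L+1)/(1+pL)$. If nothing is bounded and all reservations precede the billing period, it equals $1/p$ (Theorem 9). When $1+p\min\{L,D\}\le\sqrt T$, we determine it up to a constant factor in all parameters at once (Theorem 10).

3. **Real-time prices with known bounds.** For $\kappa\ge1$ there is a $10\sqrt\kappa$-competitive algorithm for arbitrary online jobs (Theorem 12). This matches the single-job lower bound of [8] up to a constant factor.

Section II gives the model, and Section III explains the difficulty. Section IV proves the lower bound and presents an algorithm that matches it asymptotically. Section V treats reservations, and Section VI treats real-time prices. The lemmas are proved in Section VII.

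## II. SYSTEM MODEL

The billing period consists of slots $1,\dots,T$. A *tariff* specifies $T$, prices $c_1,\dots,c_T\ge0$, and a demand charge $P>0$. Except in Section VI, the tariff is known in advance. An aggregator that draws $E_t$ in slot $t$ pays
$$\sum_t c_tE_t+P\max_tE_t .$$
We scale the tariff so that $P=1$, except in the proof of Theorem 2.

Job $j$ must receive energy $w_j>0$ in its *window* $[s_j,d_j]$. The energy may be divided arbitrarily among these slots. We use the reservation model of [1, Eq. (5)]. A walk-in job becomes known at the start of slot $s_j$, and a reserved job at least $L$ slots earlier. Let $W_{s,d}$ be the energy of the jobs that arrive in slot $s$ with deadline at most $d$, and let $R_{s,d}$ be the reserved part. We assume that
$$R_{s,d}\ge p\,W_{s,d}\qquad\text{for all }s,d. \tag{1}$$
The case $p=0$ guarantees no reservations. We write $L=\infty$ when all reservations are made before slot 1.

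Let OPT be the smallest bill of a schedule that meets all deadlines. The competitive ratio (CR) of an online algorithm that meets all deadlines is the supremum of its bill divided by OPT. Randomization does not help: the expected schedule of a randomized algorithm is online and feasible, and by convexity its bill is at most the expected bill.

We write $\eta$ for the supremum, over tariffs, of the best CR achievable on that tariff. In this definition, $K$, $\kappa$, $T$ and $D$ are upper bounds on the number of distinct prices, the price spread, the billing period and the window length. A parameter that is not bounded is set to $\infty$. We also put
$$x=\min\{\kappa,T\},\qquad \ell=\frac{\ln x}{\ln\ln x},$$
with $\ell=1$ if $x<16$ and $\ell=\infty$ if $x=\infty$.

We will repeatedly use the *EDF criterion* [1, Lemma 6]. Suppose that a set of jobs is offered capacity $o(t)$ in slot $t$. Then earliest-deadline-first (EDF) service meets all deadlines if and only if, for every interval $I$, the jobs with windows inside $I$ have total energy at most $\sum_{t\in I}o(t)$. Capacity that is offered but not used is not drawn from the grid.

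## III. MOTIVATION FOR A PRICE-AWARE ALGORITHM

### A. Review of the Offline Problem

Let $z$ be a nonnegative vector of job demands and $b$ a nonnegative vector of slot capacities. For a set $S$ of jobs, let $N(S)$ be the union of their windows. By the max-flow min-cut theorem, the least energy that must be left unserved is
$$u(z,b)=\max_S\{z(S)-b(N(S))\}, \tag{2}$$
where $S$ may be empty. Let $Z_\theta=\{t:c_t\le\theta\}$. We write $u_\theta(z,m)$ for (2) when the capacity is $m$ on $Z_\theta$ and zero elsewhere.

The next lemma collects two standard properties of flows. The first is an instance of supermodularity [11].

**Lemma 1.** *(a) If $z\le z'$, $b\ge b'$ and $y\ge0$, then*
$$u(z+y,b)-u(z,b)\le u(z'+y,b')-u(z',b').$$
*(b) If $z$ can be served with peak at most $m$, then the least energy charge of such a schedule is*
$$H(z,m)=\int_0^\infty u_\theta(z,m)\,d\theta .$$

*Proof:* See Section VII-A. ∎

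### B. Two Natural Online Algorithms

Serving each job in the cheapest slot of its window minimizes the energy charge. However, if prices are tiny and one job stays for all $T$ slots, this rule pays almost $T$ times OPT. EPS has the opposite defect. It starts charging on arrival, even in an arbitrarily expensive slot that is followed by a free one.

The conflict is sharpest when prices climb steeply and then fall. A vehicle that arrives during the climb should wait for the cheap slot if it is the last to arrive. If another vehicle follows, the first should have been charged at once, leaving the cheap slot free. By the time this is known, the price has risen again. We next show that no online algorithm escapes this dilemma.

## IV. ASYMPTOTICALLY OPTIMAL BILL-MINIMIZING ONLINE EV CHARGING

### A. Lower Bound on the Competitive Ratio

One construction gives all of our lower bounds. On a first reading, take $p=0$, $g=1$ and $a_i=1$.

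**Theorem 2.** *Let $n\ge2$ and $g\ge1$ be integers, let $0<\varepsilon\le1/2$, and put $M=2n/\varepsilon^2$ and $\lambda=\lceil L/g\rceil$. Let $a_1,\dots,a_n>0$, with $a_i=0$ for $i>n$, satisfy*
$$a_i+p(a_{i+1}+\dots+a_{i+\lambda})\le1\qquad(1\le i\le n). \tag{3}$$
*If $K\ge n$, $D\ge(n-1)g+1$, $\kappa\ge M^n$ and $T\ge gM^n$, then*
$$\eta\ge\frac{1-\varepsilon}{1+\varepsilon}\,A,\qquad\text{where }A=\sum_i a_i.$$

*Proof:* The tariff consists of $N=\lceil2M^{n-1}\rceil$ identical days, each with $n$ steps. For $i<n$, step $i$ has $g$ slots of price $M^i$. Step $n$ is one slot of price 1. The demand charge is $P=2N/\varepsilon$. There are $n$ prices, the spread is at most $M^{n-1}$, and the number of slots is at most $3ngM^{n-1}\le gM^n$.

Request $i$ of a day has a window from the first slot of step $i$ to the end of that day. It consists of a reserved job of size $pa_i$ and a walk-in job of size $(1-p)a_i$. Jobs of size zero are omitted.

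Fix an online algorithm. The adversary acts as follows.

- The reserved parts of requests $1,\dots,\min\{n,\lambda+1\}$ of every day are booked sufficiently long before the billing period.
- When step $i$ begins on a day that has not been stopped, the walk-in part of request $i$ arrives. The reserved part of request $i+\lambda$ is booked, if it exists and is not yet booked.
- If the algorithm draws more than $\varepsilon A/n$ during a step $i<n$ of such a day, the day is *stopped after step $i$*. Its booked jobs still arrive, but no others do.
- A day that reaches step $n$ without being stopped is *complete*. After the first complete day, every later day is stopped after step 1 unconditionally.

Every booking is made at least $L$ slots ahead, because $\lambda g\ge L$. A walk-in part appears only together with its reserved part, so (1) holds.

Consider a day stopped after step $i$, taking $i=n$ for the complete day. Offline, we serve requests $1,\dots,i-1$ in their arrival slots and everything else in the last slot of the day. By (3), the peak is at most 1. The energy charge is at most
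$$1+M+\dots+M^{i-1}\le2M^{i-1}.$$

If the algorithm's own consumption caused the stop, its energy charge on that day is at least
$$\frac{\varepsilon A}{n}M^i=\frac A\varepsilon\cdot2M^{i-1}.$$
Let $X$ be the sum of $2M^{i-1}$ over the days stopped in this way. The algorithm's total energy charge is then at least $AX/\varepsilon$.

If no day is complete, then $X\ge2N=\varepsilon P$. Hence $\mathrm{OPT}\le P+X\le(1+\varepsilon)X/\varepsilon$, and the ratio is at least $A/(1+\varepsilon)$.

If a day is complete, the algorithm draws at least $(1-\varepsilon)A$ in its last slot. Its bill is therefore at least $(1-\varepsilon)A(P+X)$. Offline, each later day costs at most 1, so
$$\mathrm{OPT}\le P+X+2M^{n-1}+N\le(1+\varepsilon)(P+X).$$
The bound follows in both cases. ∎

### B. Price Tags

Our algorithms first decide how much each unit of energy may cost, and then decide when to deliver it.

Number the jobs in the order in which they become known. Let $w^j$ be the demand vector of the first $j$ jobs, and let $B_j$ be their optimal offline bill, with $B_0=0$. Let $B(t)$ be the optimal offline bill of all jobs known by slot $t$. These values are nondecreasing, and $B(T)=\mathrm{OPT}$. Since $P=1$, the first $j$ jobs can be served with peak at most $B_j$. We may therefore use the *bill* $B_j$ as a *capacity*, and define
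$$f_j(\theta)=u_\theta(w^j,B_j)-u_\theta(w^{j-1},B_j).$$

By Lemma 1(a), $f_j$ is nonincreasing. It is a right-continuous step function that jumps only at prices of the tariff. It equals $w_j$ below $c_{\min}$ and zero from $c_{\max}$ on. Hence we can cut job $j$ into *pieces* of positive energy, each with the job's window and a price as its *tag*, so that the pieces with tags above $\theta$ have total energy $f_j(\theta)$. This is done online and never revised. The *tag cost* of a piece is its tag times its energy.

**Lemma 3.** *For every slot $t$:*

*(a) For every $\theta$, the pieces known by $t$ with tags at most $\theta$ can all be served within $Z_\theta$ with peak at most $B(t)$.*

*(b) The pieces known by $t$ have total tag cost at most $B(t)$.*

*Proof:* See Section VII-B. ∎

The schedules in (a) are offline and may use past slots. The next lemma converts them into an online guarantee. It is the inequality behind the ratio $e$ in [1]–[3], applied to the slots of $Z_\theta$.

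**Lemma 4.** *Let $F$ be a set of pieces with tags at most $\theta$, windows inside an interval $I$, and arrival times at most $r$. Its total energy satisfies*
$$w(F)\le e\sum_{t\in I\cap Z_\theta}B(\min\{t,r\}).$$

*Proof:* See Section VII-C. ∎

**Theorem 5.** *Every tariff with $K$ prices admits an $(eK+1)$-competitive algorithm.*

*Proof:* For each price $\theta$, offer the pieces with tag $\theta$ capacity $eB(t)$ in every slot $t\in Z_\theta$, and serve them by EDF. Lemma 4 and the EDF criterion show that all deadlines are met. The peak is at most $eK\cdot\mathrm{OPT}$. No piece pays more than its tag, so by Lemma 3(b) the energy charge is at most OPT. ∎

**Remark 1.** *Scaling the offline optimum of the known jobs is the principle of [1] and [3]. Charging a job its marginal cost on arrival is common in online primal-dual analysis, for example in [12]. Here the marginal cost is evaluated at a capacity equal to the current optimal bill, which makes the tag costs telescope.*

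### C. The Tag-and-Promote Algorithm

Theorem 5 loses a factor $e$ at every price level. To match Theorem 2, we give each level a capacity of only about $B(t)$, and let the levels share a small reserve.

A level needs the reserve only on intervals during which $B$ grows. If such an interval has few usable slots, it contains little energy, and we can afford to move that energy to a higher level. If it has many usable slots, the far more expensive levels hold too little energy to exhaust the reserve.

A *ladder* is a sequence of rungs $0\le q_1<\dots<q_h$ with $q_{k+1}\ge2q_k$ and $q_h\ge\min\{1,c_{\max}\}$. It has *loss* $\mu\ge1$ if, for every price $c\le q_h$, the lowest rung at or above $c$ is at most $\mu(c+1/T)$. Put
$$Y_k=Z_{q_k},\qquad \delta=\frac1{h(h+1)},\qquad G=1+\Big\lceil\log_2\frac{12\mu}{\delta}\Big\rceil .$$
Let $\bar B(t)$ be $B(t)$ rounded up to an integer power of $1+1/h$, with $\bar B(t)=0$ if $B(t)=0$. A *phase* is a maximal interval on which $\bar B$ is constant. Let $\tau(t)$ be the first slot of the phase containing $t$.

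**Algorithm 1: Tag-and-Promote (TAP)**

1. Tag each job when it becomes known. Serve each piece with a tag above $q_h$ entirely in a cheapest slot of its window.
2. When any other piece arrives, with window $[s,d]$, let $k$ be the least index such that its tag is at most $q_k$. While $k<h$ and
$$q_{k+1}\,\big|[\tau(s),d]\cap Y_k\big|\le\delta, \tag{4}$$
*promote* the piece by increasing $k$ by one. The final $k$ is its *class*.
3. In slot $t$, create $G$ shared allowances of size $3\bar B(t)$, indexed modulo $G$. Go through the classes $k$ with $t\in Y_k$ in decreasing order. Offer class $k$ a private allowance $\bar B(t)$, plus whatever remains of shared allowance $k\bmod G$. Serve the class by EDF, using its private allowance first.

The *class cost* of a piece of class $k$ is $q_k$ times its energy.

**Lemma 6.** *The pieces that have received a class by slot $t$ have total class cost at most $2\mu B(t)+\bar B(t)\le3\mu\bar B(t)$.*

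*Proof:* See Section VII-D. ∎

**Theorem 7.** *For every tariff, ladder and job sequence, TAP has the following properties:*

1. *Its bill is at most $(h+2\mu+6G+5)\,\mathrm{OPT}$.*
2. *It meets every deadline.*

*Proof:* Suppose that a piece has a tag above $q_h$. Then $q_h<c_{\max}$, so $q_h\ge1$ and the tag exceeds 1. By Lemma 3(a), the cheapest slot in its window has a price no greater than its tag. By Lemma 3(b), the pieces of step 1 therefore add at most OPT to the energy charge and at most OPT to the peak.

By Lemma 6, the other pieces have energy charge at most $(2\mu+2)\mathrm{OPT}$. Their peak is at most
$$(h+3G)(1+1/h)\,\mathrm{OPT}\le(h+1+6G)\,\mathrm{OPT}.$$
This proves the first property.

For the second, we check the EDF criterion for a class $k$ and an interval $I$. Let $F$ be the set of class-$k$ pieces with windows inside $I$. We may assume that $F$ is nonempty and that $I$ begins at the earliest arrival time $a$ in $F$. Let $r$ be the latest arrival time in $F$, and put $\beta=\bar B(r)$.

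If $\bar B(a)=\beta$, Lemma 3(a) gives $w(F)\le\beta|I\cap Y_k|$, so the private allowances suffice.

Now suppose that $\bar B(a)<\beta$, so that $\tau(r)>a$. Define
$$\Sigma=\sum_{t\in I\cap Y_k}\min\{\bar B(t),\beta\}.$$
By Lemma 4, $w(F)\le e\Sigma$.

Let $t^*$ be the last slot of $I$ with $\bar B(t^*)<4\beta$. Let $U$ be the energy that higher classes take from shared allowance $k\bmod G$ in slots up to $t^*$. In a slot $t\le t^*$ of $I\cap Y_k$, class $k$ is offered $4\bar B(t)$ minus what those classes take in that slot. In a later slot of $I\cap Y_k$, its private allowance is at least $4\beta$. The total offer in $I$ is thus at least $4\Sigma-U$. Since $e<3$, it remains to show that $U\le\Sigma$.

Only classes $k+G$ and above contribute to $U$. If $k+G>h$, then $U=0$. Otherwise, Lemma 6 and the choice of $G$ give
$$U\le\frac{3\mu\bar B(t^*)}{q_{k+G}}\le\frac{12\mu\beta}{2^{G-1}q_{k+1}}\le\frac{\delta\beta}{q_{k+1}}.$$
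Take a piece of $F$ that arrives at $r$, with deadline $d$. Its promotion ended at $k<h$, so (4) fails for it. The interval $[\tau(r),d]$ lies inside $I$, and $\bar B\ge\beta$ on it. Therefore
$$\Sigma\ge\beta\,\big|[\tau(r),d]\cap Y_k\big|>\frac{\delta\beta}{q_{k+1}}\ge U. \qquad ∎$$

We can now state the main result.

**Theorem 8.** *Let $p=0$.*

*(a) If only the number $K\ge2$ of prices is bounded, then*
$$K\le\eta\le\min\{eK+1,\ K+O(\log K)\}.$$

*(b) Let $\Psi=\min\{K,\ell,D\}$ be finite. Then $\eta=(1+o(1))\Psi$ as $\Psi\to\infty$. In particular, if only $T$ is bounded, then $\eta=(1+o(1))\ln T/\ln\ln T$.*

*Proof:* For the upper bounds, we use TAP with two ladders.

First, round every positive price up to an integer power of two, and keep zero if it is a price. The resulting values form a ladder with $h\le K$ and $\mu=2$. Theorem 7 gives the ratio $K+O(\log K)$, and Theorem 5 gives $eK+1$.

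Second, suppose that $x$ is finite. Let $\sigma=c_{\min}+1/T$, computed for the given tariff. For $\mu\ge2$, take $q_k=\mu^k\sigma$ and $h=\max\{1,\lceil\log_\mu x\rceil\}$. Then $q_h\ge x\sigma\ge\min\{c_{\max},1\}$, and the ladder has loss $\mu$. For large $x$, choose $\mu=\ln x/(\ln\ln x)^2$. This gives
$$h=(1+o(1))\ell,\qquad \mu=o(\ell),\qquad G=O(\ln\ln x)=o(\ell),$$
so the ratio is $(1+o(1))\ell$. For bounded $x$, the choice $\mu=2$ gives a constant.

The remaining upper bound, $D+1$, is the case $\Lambda=0$ of (5) below.

For the lower bounds, apply Theorem 2 with $g=1$ and $a_i=1$. Taking $n=K$ and $\varepsilon\to0$ proves (a). For (b), fix $\varepsilon$ and let $n=\lfloor\Psi\rfloor$. We only need $M^n\le x$, which is trivial if $x=\infty$. Otherwise, for large $\Psi$ we have $\ln\ln x\ge2/\varepsilon^2$. Then $M\le\ln x$, and so $M^n\le(\ln x)^\ell=x$. Thus $\eta\ge\lfloor\Psi\rfloor(1-\varepsilon)/(1+\varepsilon)$, and $\varepsilon$ was arbitrary. ∎

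**Remark 2.** *The lower bound uses steep price ramps and many days. It limits what can be guaranteed for a class of tariffs, and a particular tariff may be much easier.*

## V. IMPACT OF RESERVATION ON THE OPTIMAL CR

Under a flat price, reservations can improve the CR by at most a factor $e$. Under time-of-use prices, the improvement can be arbitrarily large.

### A. Lead Time and Length of Stay

Fix an integer $0\le\Lambda\le L$. For $i=1-\Lambda,\dots,T$, let $Q_i$ consist of all jobs arriving in slot $i$ and the reserved jobs arriving in slots $i+1,\dots,i+\Lambda$. This set is known by slot $i^+=\max\{i,1\}$. The following algorithm averages overlapping plans, an idea used for switching costs in [13].

**Algorithm 2: Plan Averaging**

1. In slot $i^+$, compute a plan for $Q_i$ that has the least energy charge among plans with peak at most $B(i^+)$.
2. For each arrival slot $s$ and each $t\ge s$, add up the energy that plans $s-\Lambda,\dots,s$ give in slot $t$ to jobs arriving at $s$. Divide by $1+p\Lambda$. Offer this capacity to the jobs arriving at $s$, and serve them by EDF.

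**Theorem 9.** *(a) If only $D$ is bounded and $\Lambda=\min\{L,D\}$, then*
$$\frac{D}{1+p\Lambda}\le\eta\le\frac{D+2\Lambda+1}{1+p\Lambda}.$$
*(b) If $L=\infty$, $p>0$, and none of $K,\kappa,T,D$ is bounded, then $\eta=1/p$.*

*Proof:* We first analyze Algorithm 2. The jobs arriving at $s$ are offered, within $[s,d]$, at least
$$\frac{W_{s,d}+\Lambda R_{s,d}}{1+p\Lambda}\ge W_{s,d}.$$
By the EDF criterion, they meet their deadlines.

Plan $i$ uses only slots in $[i,i+\Lambda+D-1]$, so at most $D+\Lambda$ plans use any one slot. Each plan has peak at most OPT.

By Lemma 3(a), $u_\theta(Q_i,B(i^+))$ is at most the energy of the pieces of $Q_i$ with tags above $\theta$. By Lemma 1(b), the energy charge of plan $i$ is therefore at most the tag cost of $Q_i$. Each job belongs to at most $\Lambda+1$ of the sets $Q_i$. By Lemma 3(b), the plans have total energy charge at most $(\Lambda+1)\mathrm{OPT}$. Hence, for every tariff and every integer $0\le\Lambda\le L$, the CR is at most
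$$\frac{D+2\Lambda+1}{1+p\Lambda}. \tag{5}$$

The lower bound in (a) is trivial for $D=1$. Otherwise, apply Theorem 2 with $n=D$, $g=1$, $a_i=1/(1+p\Lambda)$ and $\varepsilon\to0$.

For (b), compute an optimal schedule for the reserved jobs. Offer the jobs arriving at $s$ exactly $1/p$ times what this schedule gives to the reserved jobs arriving at $s$. By (1), EDF meets their deadlines, and the bill is at most $\mathrm{OPT}/p$.

For the converse we may assume $p<1$. The sizes $a_i=(1-p)^{n-i}$ satisfy (3) with equality, and their sum is $(1-(1-p)^n)/p$. Apply Theorem 2 with $g=1$, $n\to\infty$ and $\varepsilon\to0$. ∎

The bounds in (a) agree to first order when $L+1=o(D)$. For $L\le D$, a bounded ratio on all tariffs requires $1+pL$ to be a constant fraction of the longest stay.

### B. All Parameters Together

**Theorem 10.** *Let $K,\kappa,T,D$ be finite, let $\Lambda=\min\{L,D\}$, and suppose that $1+p\Lambda\le\sqrt T$. Then, with absolute constants,*
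$$\eta=\Theta\Big(\min\Big\{K,\ \ell,\ \frac D{1+p\Lambda}\Big\}\Big).$$

*Proof:* Call the minimum $\Psi$. The algorithms of Section IV give $O(K)$ and $O(\ell)$ for every $p$, and (5) is at most $4D/(1+p\Lambda)$.

Since $\eta\ge1$, for the lower bound we may assume that $\Psi$ exceeds a large constant. Apply Theorem 2 with
$$n=\lfloor\Psi/4\rfloor,\qquad g=\lceil1+p\Lambda\rceil,\qquad \varepsilon=1/2,\qquad a_i=1/3.$$
We have $n\le K$ and $ng\le D/2$. The parenthesis in (3) has at most $\min\{\lambda,n-1\}\le\lceil\Lambda/g\rceil$ nonzero terms. Since $p\lceil\Lambda/g\rceil\le2$, condition (3) holds.

Next, $M=8n\le2\ell\le\ln x$, so $M^n\le x^{1/4}\le\kappa$. Also, $gM^n\le2T^{3/4}\le T$. Theorem 2 now gives $\eta\ge n/9$. ∎

## VI. REAL-TIME PRICES

Suppose now that $c_t$ is revealed only at the start of slot $t$. The algorithm knows $T$ and bounds $c_{\min}\le c_t\le c_{\max}$. Put $\sigma=c_{\min}+1/T$ and $\kappa=c_{\max}/\sigma$, and assume $\kappa\ge1$.

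For one job whose window is the whole billing period, Bibbens et al. prove an upper bound of $2\sqrt\kappa$ and a lower bound of $\sqrt\kappa/(2\sqrt3)$ on the optimal CR [8, Theorems 3.2 and 4.1]. We show that unknown arrivals and deadlines cost only a further constant factor. No reservations are needed.

We use their threshold $\theta=\sigma\sqrt\kappa$. A slot is *cheap* if it lies in $Z_\theta$, and *expensive* otherwise. Let $V(t)$ be the total energy of the jobs that have arrived by slot $t$, and let $m(t)$ be their least offline peak.

**Algorithm 3: Threshold Queues**

1. Put a job arriving at $s$ into queue $b$, where $b$ is the least integer power of two that is at least $\max\{m(s),\theta V(s)\}$.
2. In slot $t$, let $Q(d)$ be the unserved energy in queue $b$ with deadline at most $d$. The queue's *excess* is $\max_{d\ge t}\{Q(d)-b(d-t)\}$.
3. Offer queue $b$ capacity $2b$ in a cheap slot. In an expensive slot, offer the smaller of $2b$ and its excess. Serve each queue by EDF.

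**Lemma 11.** *Every queue meets its deadlines. Moreover, any feasible schedule with peak at most $b$ gives the jobs of queue $b$ at least as much energy in expensive slots as Algorithm 3 does.*

*Proof:* See Section VII-E. ∎

**Theorem 12.** *For real-time prices with known bounds and $\kappa\ge1$, Algorithm 3 is $10\sqrt\kappa$-competitive. Hence the optimal CR is $\Theta(\sqrt\kappa)$.*

*Proof:* Every schedule pays at least $\sigma V(T)$, so $\theta V(T)\le\sqrt\kappa\,\mathrm{OPT}$. This bounds the energy charge in cheap slots.

The queue labels are distinct powers of two. The peak is thus at most four times the largest label, and so at most
$$8\max\{m(T),\theta V(T)\}\le8\sqrt\kappa\,\mathrm{OPT}.$$

Let $m^*$ be the peak of an optimal schedule. By step 1, the queues with $b<m^*$ together receive jobs of total energy at most $m^*/\theta$. By Lemma 11, the other queues use no more energy in expensive slots than the optimal schedule does, which is at most $(\mathrm{OPT}-m^*)/\theta$. The energy charge in expensive slots is therefore at most $c_{\max}\mathrm{OPT}/\theta=\sqrt\kappa\,\mathrm{OPT}$.

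Adding the three terms gives the upper bound. The lower bound is that of [8]. ∎

Thus, in terms of the price spread, publishing the prices lowers the worst-case ratio from order $\sqrt\kappa$ to order $\ln\kappa/\ln\ln\kappa$.

## VII. PROOFS

### A. Proof of Lemma 1

(a) Let $S$ attain the maximum in $u(z+y,b)$, and let $S'$ attain it in $u(z',b')$. Since $z\le z'$ and $y\ge0$,
$$(z'+y)(S\cup S')+z(S\cap S')\ge(z+y)(S)+z'(S').$$
We have $N(S\cup S')=N(S)\cup N(S')$ and $N(S\cap S')\subseteq N(S)\cap N(S')$. Together with $b'\le b$, this gives
$$b'(N(S\cup S'))+b(N(S\cap S'))\le b(N(S))+b'(N(S')).$$
Subtracting the second inequality from the first and using (2), we obtain
$$u(z'+y,b')+u(z,b)\ge u(z+y,b)+u(z',b').$$

(b) The energy charge of a schedule is the integral, over $\theta\ge0$, of the energy it draws outside $Z_\theta$. If the peak is at most $m$, this energy is at least $u_\theta(z,m)$.

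To attain equality for all $\theta$ at once, consider the flow network from jobs to slots. Open the slots in increasing order of price, each with capacity $m$. After each price level is opened, augment to a maximum flow. An augmenting path never decreases the flow from a slot to the sink. Hence the final flow serves the largest possible amount within every $Z_\theta$. ∎

### B. Proof of Lemma 3

It suffices to prove both statements for the first $j$ jobs, with $B_j$ in place of $B(t)$.

(a) Fix $\theta$. Let $z^j$ have entries $w_i-f_i(\theta)$ for $i\le j$, and zero elsewhere. We show by induction that $u_\theta(z^j,B_j)=0$. The case $j=0$ is trivial.

Let $\mathbf 1_j$ be the unit vector of job $j$. For $v\ge0$, put
$$\varphi(v)=u_\theta(w^{j-1}+v\mathbf 1_j,B_j)-u_\theta(w^{j-1},B_j).$$
Split the maximum in (2) according to whether $j\in S$. At $v=0$, removing $j$ from a set cannot lower its value. It follows that $\varphi(v)=\max\{0,v-v_0\}$ for some $v_0\ge0$.

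Since $f_j(\theta)=\varphi(w_j)$, the new entry of $z^j$ is $v_1=\min\{w_j,v_0\}$, and $\varphi(v_1)=0$. Because $z^{j-1}\le w^{j-1}$, Lemma 1(a) gives
$$u_\theta(z^j,B_j)-u_\theta(z^{j-1},B_j)\le\varphi(v_1)=0.$$
Finally, $u_\theta(z^{j-1},B_j)=0$ by induction, since $B_j\ge B_{j-1}$.

(b) Let $m_j\le B_j$ be the peak of an optimal schedule for $w^j$. By Lemma 1(b),
$$B_j=m_j+H(w^j,m_j),\qquad B_{j-1}\le m_j+H(w^{j-1},m_j).$$
By Lemma 1(a), $f_j(\theta)\le u_\theta(w^j,m_j)-u_\theta(w^{j-1},m_j)$. The tag cost of job $j$ is therefore
$$\int_0^\infty f_j(\theta)\,d\theta\le H(w^j,m_j)-H(w^{j-1},m_j)\le B_j-B_{j-1}.$$
Summing over the jobs completes the proof. ∎

### C. Proof of Lemma 4

Let $t_1<\dots<t_n$ be the slots of $I\cap Z_\theta$, and put $b_l=B(\min\{t_l,r\})$. By Lemma 3(a), the window of every piece in $F$ contains one of these slots. Let $a_i$ be the energy of the pieces whose first such slot is $t_i$.

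For $i\le l$, the pieces counted in $a_i,\dots,a_l$ have arrived by $\min\{t_l,r\}$. Within $Z_\theta$ they can use only $t_i,\dots,t_n$. Lemma 3(a) thus gives
$$a_i+\dots+a_l\le b_l\,(n-i+1).$$
Let $y\in(n-l,n-l+1]$. The indices $i$ with $y\le n-i+1\le ey$ form a range ending at $l$, or the empty set. Hence
$$\sum_{i:\ y\le n-i+1\le ey}a_i\le e\,y\,b_l .$$
Divide by $y$ and integrate over $(0,n]$. The term $a_i$ is present for $y\in[(n-i+1)/e,\ n-i+1]$, and the integral of $1/y$ over this interval is 1. Therefore $\sum_ia_i\le e\sum_lb_l$. ∎

### D. Proof of Lemma 6

The jobs known by slot $t$ can be served with peak at most $B(t)$, so their total energy is at most $TB(t)$. By Lemma 3(b) and the definition of loss, the class cost before any promotion is at most $2\mu B(t)$.

Fix an index $k<h$ and a phase that begins at $\tau$ and has $\bar B=\beta$. Consider the pieces that arrive in this phase and are promoted from $k$ to $k+1$. If there are any, let $d$ be their latest deadline. Their tags are at most $q_k$, and their windows lie in $[\tau,d]$. By Lemma 3(a) and (4), their total energy is at most
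$$\beta\,\big|[\tau,d]\cap Y_k\big|\le\frac{\beta\delta}{q_{k+1}}.$$
These promotions therefore add at most $\beta\delta$ to the class cost.

The positive values of $\beta$ up to slot $t$ are distinct powers of $1+1/h$, so they sum to at most $(h+1)\bar B(t)$. Summing over phases and over $k$, all promotions add at most $h(h+1)\delta\bar B(t)=\bar B(t)$. ∎

### E. Proof of Lemma 11

Suppose that $d$ is the earliest deadline that queue $b$ misses. Let $a$ be the last slot, at most $d$, at whose end $Q(d)\le b(d-a)$. The value $a=0$ qualifies, and $a<d$.

At the end of every slot $t\in(a,d]$ we have $Q(d)>b(d-t)\ge0$. So the queue did not clear its excess in that slot. It therefore served the full amount $2b$, all of it to jobs with deadlines at most $d$.

By step 1, the jobs of this queue can be served offline with peak $b$. Those that arrive after $a$ with deadlines at most $d$ thus have energy at most $b(d-a)$. At the end of slot $d$,
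$$Q(d)\le b(d-a)+b(d-a)-2b(d-a)=0,$$
which is a contradiction.

For the second statement, let $y_t$ be the energy that the queue uses in slot $t$ if that slot is expensive, and zero otherwise. Take the last $t$ with $y_t>0$, and let $d$ attain the excess in that slot. Before service in slot $t$,
$$Q(d)\ge y_t+b(d-t).$$
Let $a-1$ be the last slot before $t$ at whose end $Q(d)=0$, allowing slot 0. Let $S_1$ be the jobs of the queue that arrive in $[a,t]$ with deadlines at most $d$.

In slots $a,\dots,t-1$, all service goes to $S_1$, and every cheap slot serves $2b$. Since slot $t$ is expensive,
$$w(S_1)\ge\sum_{s=a}^ty_s+b\,\big|[a,d]\cap Z_\theta\big|.$$

Repeat this construction from the last slot $s<a$ with $y_s>0$, and continue until no such slot remains. The resulting job sets are disjoint, because their ranges of arrival times are disjoint. Their union $S$ satisfies
$$w(S)\ge\sum_sy_s+b\,|N(S)\cap Z_\theta|.$$
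A schedule with peak at most $b$ must therefore give $S$ at least $\sum_sy_s$ in expensive slots. ∎

## VIII. CONCLUSION

We studied online EV charging when the bill combines time-of-use prices with a demand charge. With published prices and no reservations, the worst-case optimal CR is asymptotic to the number of price levels, until it is capped by the price spread, the billing period or the longest stay. The TAP algorithm and plan averaging together attain this value. Reservations give a constant ratio on every tariff when the reserved fraction is constant and the lead time is comparable to the longest stay. With real-time prices, the order-optimal ratio for one job extends to arbitrary online jobs.

We have not determined the exact ratio for a fixed $K\ge2$ or for an individual tariff. The joint dependence on all parameters when $1+p\min\{L,D\}>\sqrt T$ also remains open, as does the effect of per-vehicle rate limits.
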